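# Query Answering for Multi-Granular Rough $\mathcal{EL}$ Ontologies with Linear-Size Conjunctive Rewritings

Claude

*Autonomous unpublished manuscript*

## Abstract

Vague and incomplete data is often organized at several levels of detail. Rough description logics can model these levels by a chain of $n$ nested indiscernibility relations. For a single relation, Peñaloza, Thost, and Turhan proposed a combined approach to conjunctive query answering. Their rewriting is a first-order query of polynomial size that depends on the role hierarchy.

We extend the approach to every $n$ and strengthen the rewriting: it is a single conjunctive query, has linear size, and depends on the input query alone. For fixed $n$, the database for a consistent knowledge base $\mathcal K$ with TBox $\mathcal T$ is computed in time $O(|\mathcal K|\,|\mathcal T|^{n+2})$, and answers to queries of bounded treewidth can be checked in polynomial time. Under the Strong Exponential Time Hypothesis, the resulting exponent for atomic queries is within one of optimal. If $n$ is part of the input, query answering is PSpace-complete. No combined approach with polynomial-time preprocessing exists if two of the relations are incomparable or if transitivity is dropped.

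## 1 Introduction

In ontology-based query answering, a conjunctive query (CQ) is posed to a knowledge base (KB) made up of data, the ABox, and an ontology, the TBox. The task is to find the tuples that are answers in every model. Rough description logics (DLs) add a qualitative form of vagueness to this setting. Following Pawlak (1982), they partition the domain into *granules* of indiscernible objects. The *lower approximation* of a concept consists of the granules contained in it, and the *upper approximation* of those that meet it.

One partition is often not enough. Sampling sites in a water network, for instance, can be grouped by stream (level 1) and more coarsely by river basin (level 2). The query
$$\Phi(x)=\exists y.\ \mathsf{drawsFrom}(x,y)\wedge\underline{\mathsf{Protected}}_{\,1}(y)\wedge\overline{\mathsf{Polluted}}^{\,2}(y)$$
asks who draws water from a fully protected stream whose basin contains a polluted site.

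Rough DLs can be translated into expressive classical DLs (Schlobach, Klein, and Peelen 2007), but this gives up the tractability of $\mathcal{EL}$ (Baader, Brandt, and Lutz 2005). Peñaloza and Zou (2013) studied subsumption in rough $\mathcal{EL}$ directly. Peñaloza and Turhan (2024a; 2024b) introduced its extension by a hierarchy of indiscernibility relations. They report a polynomial-time subsumption procedure for linearly ordered relations and ExpTime-hardness without linearity. In the much more expressive guarded fragment, nested equivalences lead to non-elementary complexity (Fiuk 2026).

The *combined approach* to CQ answering (Lutz, Toman, and Wolter 2009) absorbs the TBox into the data, independently of the query. It then rewrites the query so that the artifacts of this step do not produce answers. Peñaloza, Thost, and Turhan (2018), henceforth PTT, lifted it to rough $\mathcal{ELH}_\bot$ with one indiscernibility relation. Their main theorem constructs, in polynomial time from a CQ and a set of role inclusions, a first-order (FO) query to be evaluated over a canonical interpretation. We know of no combined approach for two or more levels.

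We improve this theorem in three respects (Theorem 5):

- It holds for every number $n$ of nested relations. For fixed $n$, absorption takes time linear in the ABox and polynomial in the TBox.
- The rewriting is a CQ of linear size over unary and binary relations. It uses no negation, disjunction, or equality.
- The rewriting depends only on the query, and in particular not on the role inclusions.

The last two points are improvements already for $n=1$. Our database differs from that of PTT even in this case, because their canonical interpretation and their filter each need a repair (Examples 1 and 7).

We also show that, for fixed $n$, queries of bounded treewidth are tractable in combined complexity (Theorem 8). Without rough constructors this is known from Bienvenu et al. (2013); see also Barceló et al. (2019). Finally, we show that the dependence on $n$ cannot be removed, under standard assumptions, and that linearity and transitivity are necessary (Theorems 9 and 10).

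Several ingredients come from earlier work. The fork and cycle conditions go back to Lutz, Toman, and Wolter (2009), and the representatives for lower approximations are taken from PTT. Witnesses indexed by both a role and a concept were used by Krötzsch, Rudolph, and Hitzler (2008), and for query answering by Stefanoni, Motik, and Horrocks (2013). Encoding a case distinction in a CQ through extra database values is a familiar device (Gottlob and Papadimitriou 2003).

Section 2 fixes notation, and Section 3 develops the absorption and the rewriting. Section 4 treats bounded treewidth, and Section 5 the lower bounds. Appendices A–D contain the full proofs.

## 2 Preliminaries

We define the logic $\mathcal{ELH}^{\rho,n}_\bot$ for $n\ge1$. The logic of PTT is the case $n=1$.

**Syntax.** Let $A$ range over concept names, $r,s$ over role names, $a,b$ over individual names, and $i$ over the *levels* $1,\dots,n$. Concepts are given by
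$$C::=A\mid\top\mid\bot\mid C\sqcap C\mid\exists r.C\mid\overline C^{\,i}\mid\underline C_{\,i}.$$
A TBox $\mathcal T$ is a finite set of concept inclusions (GCIs) $C\sqsubseteq D$ and role inclusions (RIs) $r\sqsubseteq s$. An ABox $\mathcal A$ is a finite set of assertions $A(a)$, $r(a,b)$, and $\rho_i(a,b)$. The symbols $\rho_i$ are not role names. A KB is a pair $\mathcal K=(\mathcal T,\mathcal A)$.

We write $\mathsf{Ind}$ for the set of individuals in $\mathcal A$ and $\sqsubseteq^*$ for the reflexive and transitive closure of the RIs. The size $|\cdot|$ counts symbols, and running times refer to a random access machine.

**Semantics.** An interpretation $\mathcal J$ treats names and the classical constructors as usual, under the unique name assumption. In addition, it provides equivalence relations $\rho_1^{\mathcal J}\subseteq\dots\subseteq\rho_n^{\mathcal J}$. Writing $[z]_i$ for the $\rho_i^{\mathcal J}$-class of $z$, we set
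$$(\overline C^{\,i})^{\mathcal J}=\{z\mid[z]_i\cap C^{\mathcal J}\neq\emptyset\},\qquad(\underline C_{\,i})^{\mathcal J}=\{z\mid[z]_i\subseteq C^{\mathcal J}\}.$$
Models, consistency, and entailment are defined in the standard way.

**Query Answering.** A CQ $\Phi(\vec x)$ is an existentially quantified conjunction of atoms $C(t)$, $r(t,t')$, and $\rho_i(t,t')$, with answer variables $\vec x$. Here $C$ is any concept, and the *terms* $t,t'$ are variables or individuals. Only atoms $r(t,t')$ are called *role atoms*.

A *match* of $\Phi$ in $\mathcal J$ maps the terms to domain elements, sends each individual $a$ to $a^{\mathcal J}$, and satisfies all atoms. The set $\mathsf{Cert}(\Phi,\mathcal K)$ of *certain answers* consists of the tuples $\vec a$ over $\mathsf{Ind}$ such that every model $\mathcal J$ of $\mathcal K$ has a match sending $\vec x$ to $\vec a^{\mathcal J}$.

## 3 The Combined Approach for $\mathcal{ELH}^{\rho,n}_\bot$

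We assume without loss of generality that $\mathcal T$ and $\mathsf{Ind}$ are non-empty and that queries mention only individuals from $\mathsf{Ind}$. We also assume that every GCI has one of the forms
$$A\sqcap A'\sqsubseteq B,\quad A\sqsubseteq\exists r.B,\quad\exists r.A\sqsubseteq B,\quad A\sqsubseteq\overline B^{\,i},\quad A\sqsubseteq\underline B_{\,i},\quad\underline A_{\,i}\sqsubseteq B.$$
Here $A,A',B$ are concept names or $\top$, and in the first form $B$ may also be $\bot$. This normal form is reached in linear time. One abbreviates subconcepts by fresh names, which queries do not use, and replaces $\overline A^{\,i}\sqsubseteq B$ by the equivalent $A\sqsubseteq\underline B_{\,i}$. Finally, we add the tautologies $\top\sqsubseteq\overline\top^{\,i}$ for all $i$.

### 3.1 Absorption of TBox Axioms

A witness for an upper approximation inherits concepts from every granule that contains it. We therefore name each element by a word that records how these granules arose.

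The *seeds* are the individuals in $\mathsf{Ind}$ and the *anonymous seeds* $x_{r,B}$, one for each right-hand side $\exists r.B$ in $\mathcal T$. A *word* has the form
$$e\,\langle i_1,B_1\rangle\cdots\langle i_m,B_m\rangle,\qquad m\ge0,\quad n\ge i_1>\dots>i_m\ge1,$$
where $e$ is a seed and each $B_j$ is $\top$ or a concept name of $\mathcal T$. The word is *rooted* if $e\in\mathsf{Ind}$, and *floating* otherwise. The letter $\langle i,B\rangle$ stands for a new instance of $B$ that lies in the current granule of level $i$ and in new granules of all lower levels.

Let $\sim_i$ be the equivalence relation on $\mathsf{Ind}$ generated by the assertions $\rho_j(a,b)$ with $j\le i$. Fix a representative of each class. For a word $d$, obtain $d{\uparrow}i$ by deleting all letters of level at most $i$ and, if only an individual remains, replacing it by its $\sim_i$-representative. Then
$$(d{\uparrow}i){\uparrow}j=d{\uparrow}j\ \text{ for } j\ge i,\qquad\big((d{\uparrow}i)\langle i,B\rangle\big){\uparrow}i=d{\uparrow}i.\tag{1}$$
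We put $\ell_i(d):=(d{\uparrow}i)\langle i,\top\rangle$.

We now derive facts about words. The initial facts are $\top(a)$ for $a\in\mathsf{Ind}$, the concept assertions of $\mathcal A$, and all $r(a,b)$ such that $s(a,b)\in\mathcal A$ for some $s\sqsubseteq^*r$. We close this set under the following rules.

| Rule | GCI in $\mathcal T$ | Premises | Conclusions |
|---|---|---|---|
| R1 | $A\sqcap A'\sqsubseteq B$ | $A(d)$, $A'(d)$ | $B(d)$ |
| R2 | $A\sqsubseteq\exists s.B$ | $A(d)$ | $\top(x_{s,B})$, $B(x_{s,B})$, and $r(d,x_{s,B})$ whenever $s\sqsubseteq^*r$ |
| R3 | $\exists r.A\sqsubseteq B$ | $r(d,e)$, $A(e)$ | $B(d)$ |
| R4 | $A\sqsubseteq\overline B^{\,i}$ | $A(d)$ | $\top(w)$, $B(w)$ for $w=(d{\uparrow}i)\langle i,B\rangle$ |
| R5 | $A\sqsubseteq\underline B_{\,i}$ | $A(d)$, $\top(e)$, where $d{\uparrow}i=e{\uparrow}i$ | $B(e)$ |
| R6 | $\underline A_{\,i}\sqsubseteq B$ | $\top(d)$, $A(\ell_i(d))$ | $B(d)$ |

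The *canonical interpretation* $\mathcal I$ has the domain $\Delta=\{d\mid\top(d)\text{ is derived}\}$. It interprets individuals by themselves, and concept and role names by the derived facts. Its indiscernibility relations are
$$\rho_i^{\mathcal I}=\{(d,e)\in\Delta^2\mid d{\uparrow}i=e{\uparrow}i\}.$$
These are nested by (1). We write $d\to x_{s,B}$ if $s(d,x_{s,B})$ is derived. Three properties follow directly from the construction:

- **(P1)** If $(d,e)\in r^{\mathcal I}$, then either $d,e\in\mathsf{Ind}$, or $e=x_{s,B}$ with $s\sqsubseteq^*r$ and $d\to e$.
- **(P2)** Words related by $\rho_i^{\mathcal I}$ are both rooted or have the same anonymous seed.
- **(P3)** For $d,e\in\Delta$, the word $\ell_i(d)$ belongs to $[d]_i$, and $(d,e)\in\rho_i^{\mathcal I}$ iff $\ell_i(d)=\ell_i(e)$.

**Example 1.** Let $n=1$, $\mathcal A=\{E(a)\}$, and
$$\mathcal T=\{E\sqsubseteq\overline A^{\,1},\ E\sqsubseteq\underline B_{\,1},\ A\sqcap B\sqsubseteq C\}.$$
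The word $a\langle1,A\rangle$ receives $A$ by R4, $B$ by R5, and then $C$ by R1. In Figure 2 of PTT's technical report, the corresponding element $x_{A,a}$ receives only the names that subsume $A$ or are entailed throughout the granule of $a$. It belongs to $A$ and $B$ but not to $C$, so that structure violates $\mathcal T$.

**Lemma 2.** *$\mathcal K$ is consistent iff no fact $\bot(d)$ is derived, and in that case $\mathcal I$ is a model of $\mathcal K$. For fixed $n$, the derived facts can be computed in time $O(|\mathcal K|\,|\mathcal T|^{n+2})$.*

For the rest of this section, let $\mathcal K$ be consistent. The next lemma shows that a lower approximation can be tested at a single element, even for concepts that do not occur in $\mathcal K$.

**Lemma 3.** *For every concept $C$ and every $d\in\Delta$, we have $d\in(\underline C_{\,i})^{\mathcal I}$ iff $\ell_i(d)\in C^{\mathcal I}$.*

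Since $\mathcal I$ reuses anonymous seeds, it may contain joins that $\mathcal K$ does not entail. We remove them by unraveling. A *path* is a sequence $p=d_0\cdot d_1\cdots d_m$ over $\Delta$ in which $d_0$ is rooted and each later $d_j$ has an anonymous seed $x$ with $d_{j-1}\to x$. We put $\mathsf{Tail}(p)=d_m$.

Every $d\in\Delta$ is the tail of a path. Indeed, an application of R2 extends a path, and an application of R4 replaces its last word.

The *unraveling* $\mathcal U$ has the paths as its domain, interprets individuals by themselves, and sets
$$\begin{aligned}
A^{\mathcal U}&=\{p\mid\mathsf{Tail}(p)\in A^{\mathcal I}\},\\
r^{\mathcal U}&=(r^{\mathcal I}\cap\mathsf{Ind}^2)\cup\{(p,p\cdot x)\mid x\text{ an anonymous seed},\ (\mathsf{Tail}(p),x)\in r^{\mathcal I}\},\\
\rho_i^{\mathcal U}&=\{(q\cdot d,\,q\cdot e)\mid q\cdot d\text{ a path},\ (d,e)\in\rho_i^{\mathcal I}\}.
\end{aligned}$$
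Here and below, the prefix $q$ may be empty.

**Lemma 4.** *A tuple $\vec a$ over $\mathsf{Ind}$ belongs to $\mathsf{Cert}(\Phi,\mathcal K)$ iff some match of $\Phi$ in $\mathcal U$ sends $\vec x$ to $\vec a$.*

### 3.2 The Query Rewriting

Our main result is the following.

**Theorem 5.** *From a CQ $\Phi$ alone, one can construct in time $O(|\Phi|\log|\Phi|)$ an equality-free CQ $\Phi^\dagger$ of size $O(|\Phi|)$ over unary and binary relation symbols. For each fixed $n$, from a consistent $\mathcal{ELH}^{\rho,n}_\bot$ KB $\mathcal K=(\mathcal T,\mathcal A)$ alone, one can construct in time $O(|\mathcal K|\,|\mathcal T|^{n+2})$ a database $\mathcal D_{\mathcal K}$. If $\Phi$ uses only levels up to $n$ and individuals of $\mathcal A$, then for all tuples $\vec a$,*
$$\vec a\in\mathsf{Cert}(\Phi,\mathcal K)\quad\text{iff}\quad\mathcal D_{\mathcal K}\models\Phi^\dagger(\vec a).$$

We first determine which matches in $\mathcal I$ come from $\mathcal U$. Let $\approx$ be the least equivalence relation on the terms of $\Phi$ such that

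- **(E1)** $t\approx t'$ for every atom $\rho_i(t,t')$ of $\Phi$, and
- **(E2)** $s\approx s'$ for all role atoms $r(s,t)$ and $r'(s',t')$ of $\Phi$ with $t\approx t'$.

We write $[t]$ for the class of $t$. For a class $\zeta$, let
$$\mathsf{Pre}(\zeta)=\{s\mid\Phi\text{ has a role atom }r(s,t)\text{ with }t\in\zeta\}.$$
If this set is non-empty, then by (E2) it lies in a single class, the *parent* of $\zeta$. A class is *cyclic* if it is its own proper ancestor.

Let $\pi$ be a match in $\mathcal I$. A class $\zeta$ is *rooted* under $\pi$ if all words in $\pi(\zeta)$ are rooted. It is *floating* under $\pi$ if

1. all words in $\pi(\zeta)$ have the same anonymous seed,
2. $\pi$ is constant on $\mathsf{Pre}(\zeta)$, and
3. $\zeta$ is not cyclic.

The match is *admissible* if every class is rooted or floating.

**Lemma 6.** *A tuple $\vec a$ over $\mathsf{Ind}$ belongs to $\mathsf{Cert}(\Phi,\mathcal K)$ iff some admissible match of $\Phi$ in $\mathcal I$ sends $\vec x$ to $\vec a$.*

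Admissibility involves one case distinction per class. We move these distinctions into the data, using a new value $*$ for the rooted case. The domain of $\mathcal D_{\mathcal K}$ is
$$\Delta\cup\{*\}\cup\{(d,x)\mid d\to x\}.$$
Individuals, concept names, and role names are interpreted as in $\mathcal I$. We add the unary relations $\mathsf{Top}=\Delta$, $\mathsf{Bot}=\emptyset$, $\mathsf{Star}=\{*\}$, and $\mathsf{Ind}$, as well as the binary relations
$$\begin{aligned}
\mathsf L_i&=\{(d,\ell_i(d))\mid d\in\Delta\},\\
\mathsf{Seed}&=\{(d,*)\mid d\in\Delta\text{ rooted}\}\cup\{(d,x)\mid d\in\Delta\text{ has the anonymous seed }x\},\\
\mathsf{Out}&=\{(d,*)\mid d\in\Delta\}\cup\{(d,(d,x))\mid d\to x\},\\
\mathsf{Tgt}&=\{(*,*)\}\cup\{((d,x),x)\mid d\to x\}.
\end{aligned}$$

Let $\Phi'$ arise from the atoms of $\Phi$ by exhaustively applying the following replacements, with fresh variables $y,g$ each time:
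$$\begin{aligned}
\top(t)&\leadsto\mathsf{Top}(t), & \bot(t)&\leadsto\mathsf{Bot}(t),\\
(C\sqcap D)(t)&\leadsto C(t)\wedge D(t), & (\exists r.C)(t)&\leadsto r(t,y)\wedge C(y),\\
\underline C_{\,i}(t)&\leadsto\mathsf L_i(t,g)\wedge C(g), & \overline C^{\,i}(t)&\leadsto\mathsf L_i(t,g)\wedge\mathsf L_i(y,g)\wedge C(y),\\
\rho_i(t,t')&\leadsto\mathsf L_i(t,g)\wedge\mathsf L_i(t',g).
\end{aligned}$$
Take two further variables $z_\zeta,u_\zeta$ for each class $\zeta$. With conjunctions ranging over the terms, role atoms, and classes of the original query, let
$$\begin{aligned}
\Psi_1&=\bigwedge_{x\in\vec x}\mathsf{Ind}(x)\wedge\bigwedge_t\mathsf{Seed}(t,z_{[t]}),\\
\Psi_2&=\bigwedge_{r(s,t)}\big(\mathsf{Out}(s,u_{[t]})\wedge\mathsf{Tgt}(u_{[t]},z_{[t]})\big),\\
\Psi_3&=\bigwedge_{\zeta\text{ cyclic}}\mathsf{Star}(z_\zeta).
\end{aligned}$$
The rewriting $\Phi^\dagger(\vec x)$ is $\Phi'\wedge\Psi_1\wedge\Psi_2\wedge\Psi_3$, with all variables outside $\vec x$ existentially quantified.

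For a rooted class, $z_\zeta$ and $u_\zeta$ take the value $*$. For a floating class with predecessors, $u_\zeta$ names one edge, and all predecessors must be its source. Appendix B gives the full proof of Theorem 5.

**Example 7.** Let $\mathcal K=(\{A\sqsubseteq\exists r.A\},\{A(a),A(b)\})$, and let $\Phi(x,x')$ have the atoms
$$r(x,v),\quad\rho_1(v,w),\quad r(w,y),\qquad r(x',v'),\quad\rho_1(v',w'),\quad r(w',y).$$
Sending all quantified variables to $x_{r,A}$ gives a match for $(a,b)$, which is not a certain answer. The classes of $\approx$ are $\{y\}$, $\{v,w,w',v'\}$, and $\{x,x'\}$, so $\Psi_2$ rejects this match.

The relation of PTT consults the indiscernibility atoms only before closing under forks. It relates $w$ to $w'$, but not $v$ to $v'$, and their filter lets $(a,b)$ through. This is why (E1) and (E2) must be closed together.

## 4 Queries of Bounded Treewidth

By Theorem 5, checking a certain answer is in NP for fixed $n$. It is NP-hard already without a TBox, and the usual remedy is to bound the *treewidth* of the query. This is the treewidth of the graph on the quantified variables in which two variables are adjacent if they share an atom.

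**Theorem 8.** *Fix $n$ and $w$. Given an $\mathcal{ELH}^{\rho,n}_\bot$ KB $\mathcal K$, a CQ $\Phi$ of treewidth at most $w$, and a tuple $\vec a$, one can decide whether $\vec a\in\mathsf{Cert}(\Phi,\mathcal K)$ in time polynomial in $|\mathcal K|+|\Phi|$.*

This needs a separate argument, because the shared variables $z_\zeta$ and $u_\zeta$ add cycles to the query. In Appendix C, we first compute where the part of the query below each class can be attached. That part is connected, so its attachment point can be passed along the original atoms. The result is a constraint problem on the original query graph.

## 5 Limits of the Approach

For an atomic query, Theorem 5 gives the running time $O(|\mathcal K|^{n+3})$. We compare this with the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001). SETH implies that there is no $\delta>0$ for which satisfiability of CNF formulas $\varphi$ with $v$ variables is decidable in time $2^{(1-\delta)v}|\varphi|^{O(1)}$. In the following, $\mathsf{Goal}$ is a fixed concept name.

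**Theorem 9.**

1. *Assume SETH, and fix $n\ge1$ and $\varepsilon>0$. No algorithm decides $\mathcal K\models\mathsf{Goal}(a)$ for consistent $\mathcal{ELH}^{\rho,n}_\bot$ KBs in time $O(|\mathcal K|^{n+2-\varepsilon})$.*
2. *If $n$ is part of the input, in unary, then checking certain answers to CQs is PSpace-complete. Hardness holds for the query $\mathsf{Goal}(x)$ and KBs without roles or $\bot$.*

Both reductions use an ABox with a single concept assertion, so they also apply to subsumption. In particular, unless P = PSpace, the polynomial bound reported by Peñaloza and Turhan (2024b) cannot hold uniformly in the number of levels. Our proofs do not use their procedure.

We turn to other families of relations. A finite non-empty partial order $P$ defines a rough extension of $\mathcal{ELH}_\bot$ with one equivalence relation $\rho_i$ for each $i\in P$, where $\rho_i\subseteq\rho_j$ whenever $i\le j$.

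Say that a logic *admits a combined approach* if there is a polynomial-time map from consistent KBs to databases such that every CQ has an FO rewriting that returns its certain answers over these databases. As in PTT, the rewriting may depend on the RIs.

**Theorem 10.** *The logic defined by a fixed $P$ admits a combined approach iff $P$ is linear. The logic with a single indiscernibility relation that is only required to be reflexive and symmetric admits none.*

In the second statement, the granule of an element is replaced by its set of neighbors. The theorem needs no complexity assumption. Its positive part is Theorem 5.

The negative parts rest on ExpTime-hardness, which is known for non-linear orders (Peñaloza and Turhan 2024b) and for $\mathcal{EL}$ with symmetric roles (Baader, Brandt, and Lutz 2008). Appendix D includes a short reduction of the standard kind that gives the exact statements needed.

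## 6 Conclusions

For any fixed number of nested indiscernibility relations, CQ answering over consistent rough $\mathcal{ELH}_\bot$ KBs reduces to evaluating one CQ of linear size over a database computed in polynomial time. Each side is constructed without knowledge of the other, so a rewritten query stays valid when the ontology changes.

The number of levels enters only the cost of absorption, where some such dependence is unavoidable unless P = PSpace. PTT proposed dropping transitivity as future work, and Theorem 10 shows that no combined approach covers this extension. We leave open where between $n+2$ and $n+3$ the optimal exponent lies under SETH.

## A Proofs for Section 3.1

Let $\mathcal J$ be a model of $\mathcal K$. Call two of its elements *$i$-related* if they are related by $\rho_i^{\mathcal J}$. We assign to each word the set of elements that it may stand for:
$$Z(a)=\{a^{\mathcal J}\},\qquad Z(x_{r,B})=B^{\mathcal J},\qquad Z(d\langle i,B\rangle)=\{z\in B^{\mathcal J}\mid[z]_i\cap Z(d)\ne\emptyset\}.$$

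Deleting a last letter of level $j\le i$ corresponds to a step along $\rho_j^{\mathcal J}\subseteq\rho_i^{\mathcal J}$. Moreover, $\sim_i$-equivalent individuals are $i$-related. Hence, for every word $d$ and every $z\in Z(d)$,
$$[z]_i\cap Z(d{\uparrow}i)\neq\emptyset,\quad\text{and therefore}\quad[z]_i\subseteq Z(\ell_i(d)).\tag{2}$$

**Lemma 11.** *The following hold.*

- *(a) If $A(d)$ is derived, where $A$ is a concept name, $\top$, or $\bot$, then $Z(d)\subseteq A^{\mathcal J}$.*
- *(b) If $r(d,e)$ is derived, then each element of $Z(d)$ has an $r^{\mathcal J}$-successor in $Z(e)$.*
- *(c) If $d\langle i,B\rangle\in\Delta$, then each element of $Z(d)$ is $i$-related to an element of $Z(d\langle i,B\rangle)$.*
- *(d) If $d,e\in\Delta$ and $d{\uparrow}i=e{\uparrow}i$, then each element of $Z(d)$ is $i$-related to an element of $Z(e)$.*

*Proof.* We use induction on the number of rule applications, reading $\Delta$ as the domain obtained so far. At every stage, $\Delta$ contains all words that occur in derived facts, together with their prefixes. For R4, this holds because $d{\uparrow}i$ is a prefix of $d$ or an individual.

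At each stage, (c) implies (d). To see this, let $z\in Z(d)$, and let $e'$ be the prefix of $e$ obtained by deleting the letters of level at most $i$. By (2), $z$ is $i$-related to an element of $Z(e{\uparrow}i)$. The words $e'$ and $e{\uparrow}i$ are equal or are $\sim_i$-equivalent individuals. So $z$ is $i$-related to an element of $Z(e')$. Now apply (c) to the deleted letters in turn, using that their levels are at most $i$.

The initial facts satisfy (a)–(c). We check that each rule preserves them.

*R1.* This follows from (a).

*R2.* We have $Z(x_{s,B})=B^{\mathcal J}$, which gives (a). The inclusions $Z(d)\subseteq A^{\mathcal J}\subseteq(\exists s.B)^{\mathcal J}$ and the RIs give (b).

*R3.* By (a) and (b), $Z(d)\subseteq(\exists r.A)^{\mathcal J}\subseteq B^{\mathcal J}$.

*R4.* Claim (a) holds by the definition of $Z(w)$. For (c), let $z\in Z(d{\uparrow}i)$. By (1) and (d), $z$ is $i$-related to an element of $Z(d)\subseteq A^{\mathcal J}$. The GCI yields an element of $B^{\mathcal J}$ in $[z]_i$, and this element lies in $Z(w)$.

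*R5.* By (d), each $z\in Z(e)$ is $i$-related to an element of $Z(d)\subseteq A^{\mathcal J}\subseteq(\underline B_{\,i})^{\mathcal J}$. Hence $z\in B^{\mathcal J}$.

*R6.* For $z\in Z(d)$, (2) and (a) give $[z]_i\subseteq Z(\ell_i(d))\subseteq A^{\mathcal J}$. Hence $z\in B^{\mathcal J}$. ∎

*Proof of Lemma 2.* Suppose that $\mathcal K$ has a model $\mathcal J$. By (b), (c), and induction on the derivation, $Z(d)\ne\emptyset$ for all $d\in\Delta$. By (a), no fact $\bot(d)$ is derived.

Conversely, suppose that no such fact is derived. Then $\mathcal I$ satisfies the ABox and the RIs by construction, and each GCI by the corresponding rule. For R4, the witness lies in $[d]_i$ by (1). For R6, $[d]_i\subseteq A^{\mathcal I}$ implies $\ell_i(d)\in A^{\mathcal I}$ by (P3).

For the time bound, regard the rule instances as propositional Horn clauses. We split R4–R6 by means of intermediate atoms $[g,\alpha]$, where $g$ is a word and $\alpha$ is the GCI of the rule:
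$$\begin{array}{lll}
\text{R4:}&A(d)\Rightarrow[d{\uparrow}i,\alpha],&[g,\alpha]\Rightarrow\top(g\langle i,B\rangle)\wedge B(g\langle i,B\rangle),\\
\text{R5:}&A(d)\Rightarrow[d{\uparrow}i,\alpha],&[e{\uparrow}i,\alpha]\wedge\top(e)\Rightarrow B(e),\\
\text{R6:}&A(g\langle i,\top\rangle)\Rightarrow[g,\alpha],&[d{\uparrow}i,\alpha]\wedge\top(d)\Rightarrow B(d).
\end{array}\tag{3}$$
This does not change the derived facts.

For fixed $n$, there are $O(|\mathcal K|\,|\mathcal T|^n)$ words. Rule R1 and the clauses (3) have $O(|\mathcal T|)$ instances per word. By (P1), R2 and R3 require $O(|\mathcal T|^2)$ clauses per word and $O(|\mathcal T|)$ per role assertion. There are $O(|\mathcal A|\,|\mathcal T|)$ initial facts.

The Horn program thus has size $O(|\mathcal K|\,|\mathcal T|^{n+2})$ and can be generated within this bound. Its least model is computable in linear time (Dowling and Gallier 1984). ∎

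From now on, $\mathcal K$ is consistent.

**Lemma 12.** *For every concept $C$, if $d\in C^{\mathcal I}$, then $Z(d)\subseteq C^{\mathcal J}$.*

*Proof.* We use induction on $C$. The cases $\top$, $\bot$, and $\sqcap$ are immediate. Concept names, existential restrictions, and upper approximations follow from parts (a), (b), and (d) of Lemma 11, respectively.

If $d\in(\underline D_{\,i})^{\mathcal I}$, then $\ell_i(d)\in D^{\mathcal I}$ by (P3). By (2) and the induction hypothesis, every $z\in Z(d)$ satisfies $[z]_i\subseteq Z(\ell_i(d))\subseteq D^{\mathcal J}$. ∎

*Proof of Lemma 3.* The direction from left to right follows from (P3). For the converse, take $\mathcal J=\mathcal I$. A word $x_{r,B}$ or $e\langle j,B\rangle$ enters $\Delta$ together with the label $B$, and $e\langle j,B\rangle$ is $j$-related to $e$. By induction on the length of words, $d\in Z(d)$ for all $d\in\Delta$.

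If $\ell_i(d)\in C^{\mathcal I}$, then (2) and Lemma 12 give $[d]_i\subseteq Z(\ell_i(d))\subseteq C^{\mathcal I}$. ∎

*Proof of Lemma 4.* The map $\mathsf{Tail}$ preserves all roles and all $\rho_i$. Conversely, by (P1) and (P2), every successor of $\mathsf{Tail}(p)$ under one of these relations is the tail of a successor of $p$ under the same relation. Induction on $C$ therefore gives
$$p\in C^{\mathcal U}\quad\text{iff}\quad\mathsf{Tail}(p)\in C^{\mathcal I}.\tag{4}$$
So $\mathcal U$ satisfies the GCIs. It satisfies the ABox and the RIs by construction. Hence every certain answer has a match in $\mathcal U$.

For the other direction, let $\mathcal J$ be any model. We choose elements $h(p)\in Z(\mathsf{Tail}(p))$ by induction on the length of $p$, and then on the length of its last word:

- $h(a)=a^{\mathcal J}$;
- $h(p\cdot x_{s,B})$ is an $s^{\mathcal J}$-successor of $h(p)$, provided by Lemma 11(b);
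- $h(q\cdot d\langle i,B\rangle)$ is $i$-related to $h(q\cdot d)$, as provided by Lemma 11(c).

The map $h$ preserves all concepts by (4) and Lemma 12. It preserves roles by (P1), because $\mathcal J$ satisfies the ABox and the RIs. It preserves $\rho_i$ because $h(q\cdot d)$ is $i$-related to $h(q\cdot(d{\uparrow}i))$ for every path $q\cdot d$. Composing a match in $\mathcal U$ with $h$ gives a match in $\mathcal J$. ∎

## B Proofs for Section 3.2

*Proof of Lemma 6.* By Lemma 4, it suffices to translate between matches in $\mathcal U$ and admissible matches in $\mathcal I$.

($\Rightarrow$) Let $\tau$ be a match in $\mathcal U$. Then $\pi=\mathsf{Tail}\circ\tau$ is a match in $\mathcal I$, by (4). Define the *block* of a path $q\cdot d$ to be $*$ if $q$ is empty, and otherwise to be $(q,x)$, where $x$ is the seed of $d$.

Consider the equivalence relation "$\tau(t)$ and $\tau(t')$ have the same block". It satisfies (E1) by (P2). For (E2), let $r(s,t)$ be a role atom. If $\tau(t)$ has block $*$, then so does $\tau(s)$. If $\tau(t)$ has block $(q,x)$, then $\tau(s)=q$. In both cases, the block of $\tau(t)$ determines that of $\tau(s)$. Thus the block is constant on each class of $\approx$.

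A class with block $*$ is rooted. Let $\zeta$ have block $(q,x)$. Then all words in $\pi(\zeta)$ have the seed $x$, and $\pi$ sends $\mathsf{Pre}(\zeta)$ to $\mathsf{Tail}(q)$. Path length is constant on classes, never increases from a class to its parent, and strictly decreases from $\zeta$ to its parent, if there is one. So $\zeta$ is not cyclic, and hence it is floating.

($\Leftarrow$) Let $\pi$ be admissible. We define a prefix $q_\zeta$ for each class and put $\tau(t)=q_{[t]}\cdot\pi(t)$.

- If $\zeta$ is rooted, then $q_\zeta$ is empty.
- If $\zeta$ is floating with seed $x$ and has no parent, then $q_\zeta$ is any path with $\mathsf{Tail}(q_\zeta)\to x$. One exists because $x$ is the tail of a path.
- If $\zeta$ is floating with seed $x$ and has a parent, then $q_\zeta=\tau(s)$ for $s\in\mathsf{Pre}(\zeta)$.

The recursion terminates because no floating class is cyclic. In the last case, the choice of $s$ is irrelevant, since all candidates lie in one class and have one value under $\pi$. Moreover, (P1) applied to a role atom from $s$ into $\zeta$ gives $\pi(s)\to x$. So every $\tau(t)$ is a path.

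Concept atoms hold under $\tau$ by (4). An atom $\rho_i(t,t')$ holds because its terms receive the same prefix. Consider a role atom $r(s,t)$. By (P1), either $\pi(s)$ and $\pi(t)$ are individuals and $\tau$ agrees with $\pi$ on $s$ and $t$, or $\pi(t)$ is an anonymous seed and $\tau(t)=\tau(s)\cdot\pi(t)$. The atom holds in both cases. Finally, $\tau$ agrees with $\pi$ on all terms that $\pi$ sends to individuals. ∎

*Proof of Theorem 5.* By induction on $C$, the unfolding of $C(t)$ can be satisfied in $\mathcal D_{\mathcal K}$ with $t\mapsto d\in\Delta$ iff $d\in C^{\mathcal I}$. Upper approximations use (P3), and lower approximations use Lemma 3. Property (P3) also covers the atoms $\rho_i(t,t')$.

The $\mathsf{Seed}$ atoms force the terms of $\Phi$ to take values in $\Delta$. Thus a satisfying assignment for $\Phi^\dagger$ restricts to a match $\pi$ of $\Phi$ in $\mathcal I$, which sends $\vec x$ into $\mathsf{Ind}$. Consider a class $\zeta$. If $z_\zeta$ has the value $*$, then $\zeta$ is rooted by $\Psi_1$.

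Otherwise, $z_\zeta$ is an anonymous seed $x$ shared by all words in $\pi(\zeta)$, and $\zeta$ is not cyclic by $\Psi_3$. If $\mathsf{Pre}(\zeta)\neq\emptyset$, then $\mathsf{Tgt}$ forces $u_\zeta$ to be a pair $(d,x)$, and $\mathsf{Out}$ forces $\pi(s)=d$ for all $s\in\mathsf{Pre}(\zeta)$. So $\zeta$ is floating. Hence $\pi$ is admissible.

Conversely, an admissible match $\pi$ that sends $\vec x$ into $\mathsf{Ind}$ extends to an assignment satisfying $\Phi'$. For a rooted class, set $z_\zeta=u_\zeta=*$. For a floating class with seed $x$, set $z_\zeta=x$. If this class has a parent, also set $u_\zeta=(d,x)$, where $d$ is the value of $\pi$ on $\mathsf{Pre}(\zeta)$; here $d\to x$ by (P1). This satisfies $\Psi_1$, $\Psi_2$, and $\Psi_3$. Correctness now follows from Lemma 6.

The rewriting has a constant number of atoms per symbol of $\Phi$. To compute $\approx$, use a union–find structure in which each class stores one of its predecessors, if it has any:

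- An atom $\rho_i(t,t')$ requests a merge of $t$ and $t'$.
- A role atom $r(s,t)$ stores $s$ at the class of $t$, or requests a merge of $s$ with the term already stored there.
- Merging two distinct classes that both store a term requests a merge of the stored terms.

There are $O(|\Phi|)$ requests, so this takes time $O(|\Phi|\log|\Phi|)$. The cycles of the parent function can be found in linear time. Finally, $\mathcal D_{\mathcal K}$ is obtained from the derived facts within the bound of Lemma 2. ∎

## C Proofs for Section 4

*Proof of Theorem 8.* Inconsistency is detected by Lemma 2, so let $\mathcal K$ be consistent. Substitute $\vec a$ into $\Phi$. Then replace each occurrence of an individual $a$ by a fresh variable $y$, and add the atom $N_a(y)$ to the query and the assertion $N_a(a)$ to the ABox, where $N_a$ is a fresh name. This preserves entailment, since $N_a$ can be interpreted as $\{a\}$.

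We may thus assume that $\Phi$ has only quantified variables and has treewidth at most $\max(w,1)$. By Lemma 6, we must decide whether it has an admissible match. The extensions in $\mathcal I$ of its concepts are computable in polynomial time.

Let $\zeta$ be a non-cyclic class. All ancestors of a cyclic class are cyclic, so $\zeta$ and its descendants form a tree of non-cyclic classes. Let $T_\zeta$ be their union, and let $\Phi_\zeta$ consist of the atoms with a term in $T_\zeta$. These atoms lie entirely within $T_\zeta$, except for the role atoms from $\mathsf{Pre}(\zeta)$ into $\zeta$. Note that $\mathsf{Pre}(\zeta)\cap T_\zeta=\emptyset$.

Let $F(\zeta)$ be the set of $d\in\Delta$ such that some match of $\Phi_\zeta$ in $\mathcal I$ sends every term of $\mathsf{Pre}(\zeta)$ to $d$ and makes every class in $T_\zeta$ floating. Classes always refer to $\Phi$.

**Step 1: the sets $F(\zeta)$ are computable in polynomial time.** We proceed from children to parents. The sets $T_\eta$ for the children $\eta$ of $\zeta$ are disjoint. Hence $d\in F(\zeta)$ iff there are an anonymous seed $x$ and a map $\pi:\zeta\to\Delta$ such that:

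1. each $\pi(t)$ has the seed $x$, satisfies the concept atoms on $t$, is an $r$-successor of $d$ for each role atom $r(s,t)$, and lies in $F(\eta)$ whenever $t\in\mathsf{Pre}(\eta)$;
2. $\pi$ is constant on $\mathsf{Pre}(\eta)$ for each child $\eta$, and satisfies the indiscernibility atoms on $\zeta$.

Fix $d$ and $x$. Condition 1 constrains each term separately. For $0\le i\le n$, let $E_i$ be the least equivalence relation on $\zeta$ that relates the terms within each $\mathsf{Pre}(\eta)$ and the terms of each atom $\rho_j(t,t')$ with $j\le i$. Read $\rho_0$ as equality. Then condition 2 says that, for all $i$, each $E_i$-class is mapped into one $\rho_i^{\mathcal I}$-class.

For an $E_0$-class $X$, let $M_0(X)$ be the set of words allowed by condition 1 for all terms in $X$. For an $E_i$-class $X$ with $i\ge1$, let
$$M_i(X)=\{e\in\Delta\mid[e]_i\cap M_{i-1}(Y)\ne\emptyset\text{ for every }E_{i-1}\text{-class }Y\subseteq X\}.$$
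Within a given granule of level $i$, the classes $Y$ can be mapped independently. By induction, $M_i(X)$ is therefore the union of the granules of level $i$ into which $X$ can be mapped subject to condition 1 and the requirements of levels up to $i$. So $\pi$ exists iff $M_n(X)\ne\emptyset$ for every $E_n$-class $X$. We try all $d$ and $x$.

**Step 2: $T_\zeta$ is connected by atoms lying within $T_\zeta$.** Consider the pairs of terms that share an indiscernibility atom or a set $\mathsf{Pre}(\eta)$. The equivalence relation they generate is contained in $\approx$ and satisfies (E1) and (E2). It is thus equal to $\approx$.

By induction, $T_\eta$ is connected for each child $\eta$ of $\zeta$, and hence so is $T_\eta\cup\mathsf{Pre}(\eta)$. Every generating pair in $\zeta$ is therefore connected within $T_\zeta$. The claim follows.

**Step 3: a constraint problem on the query graph.** A term $t$ may take two kinds of values:

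- a rooted word of $\Delta$ that satisfies the concept atoms on $t$;
- a pair $(\zeta,d)$, where $\zeta$ is non-cyclic, $t\in T_\zeta$, and $d\in F(\zeta)$ is rooted.

A binary atom on $(s,t)$ allows the following combinations:

- (i) two rooted words that satisfy the atom in $\mathcal I$;
- (ii) the same pair for both terms;
- (iii) if it is a role atom, a rooted word $d$ for $s$ and the pair $([t],d)$ for $t$.

Suppose that $\pi$ is an admissible match. By (P1), the children of a floating class are floating. Give each term in a rooted class its value under $\pi$. Give each other term $t$ the value $(\zeta,d)$, where $\zeta$ is the highest floating class among $[t]$ and its ancestors. Here $d$ is the value of $\pi$ on $\mathsf{Pre}(\zeta)$, or a fixed individual if that set is empty. This is a solution.

Conversely, take a solution in which some term has the value $(\zeta,d)$. Consider a binary atom within $T_\zeta$ with this value at one end. Case (iii) would put its first term in $\mathsf{Pre}(\zeta)$, which is disjoint from $T_\zeta$. So case (ii) applies. By Step 2, all terms of $T_\zeta$ have the value $(\zeta,d)$. The terms of $\mathsf{Pre}(\zeta)$ cannot take this value, so by (iii) they all have the value $d$.

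The sets $T_\zeta$ for the pairs in use are thus disjoint. On each of them, use a match witnessing $d\in F(\zeta)$, and keep the rooted values elsewhere. Every atom either belongs to one of the corresponding $\Phi_\zeta$ or has only rooted values. We obtain an admissible match.

The constraint problem has polynomial-size domains and the same graph as $\Phi$. Binary constraint problems of bounded treewidth are solvable in polynomial time (Freuder 1990). ∎

## D Proofs for Section 5

*Proof of Theorem 9.* Both lower bounds use the same tree of choices. Let $\varphi$ be a CNF formula whose variables are partitioned into groups, and let $X_i$ be the set of truth assignments to group $i$. Write $\Diamond_iC$ for $\overline C^{\,i}$ if $i\le n$, and for $\exists r.C$ if $i=n+1$. Read $\underline C_{\,0}$ as $C$.

For a height $k\in\{n,n+1\}$, take the ABox $\{S_k(a)\}$ and the GCIs
$$S_i\sqsubseteq\Diamond_iV_{i,b},\qquad V_{i,b}\sqsubseteq S_{i-1},\qquad V_{i,b}\sqsubseteq\underline{\mathsf{Sat}_c}_{\;i-1}\tag{5}$$
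for $1\le i\le k$ and $b\in X_i$, where $c$ ranges over the clauses satisfied by $b$.

Let $\mathcal H$ be the tree whose nodes of height $i$ are the sequences $(b_k,\dots,b_{i+1})$ with $b_j\in X_j$. Its root interprets $a$. For $i\le n$, the $\rho_i$-classes are the subtrees at nodes of height $i$ and the singletons of higher nodes. If $k=n+1$, then $r$ links the root to its children.

Let $S_i$ hold at height $i$, and let $V_{i,b}$ hold at the nodes of height $i-1$ that end in $b$. Let $\mathsf{Sat}_c$ hold at the nodes with an entry that satisfies $c$. Then $\mathcal H$ is a model of (5) and the ABox.

Given any model of (5) and the ABox, choosing witnesses from the root downwards yields a map $f$ from $\mathcal H$ into that model. It preserves the labels $S_i$ and $V_{i,b}$. Since the relations are nested, it maps the subtree at a node of height $i\le n$ into one granule of level $i$. Hence it also preserves the labels $\mathsf{Sat}_c$.

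**Part 1.** We use the variable-splitting idea of Williams (2005). Divide the $v$ variables evenly into groups $0,\dots,n+1$, and take $k=n+1$. Add the GCI $\exists r.\overline G^{\,n}\sqsubseteq\mathsf{Goal}$. For each $b\in X_0$, also add
$$S_0\sqcap\mathsf{Sat}_{c_1}\sqcap\dots\sqcap\mathsf{Sat}_{c_m}\sqsubseteq G,$$
where $c_1,\dots,c_m$ are the clauses not satisfied by $b$.

If $\varphi$ is satisfiable, then in every model $f$ sends some leaf into $G$, and $\mathsf{Goal}(a)$ follows. Otherwise, $\mathcal H$ with $G$ and $\mathsf{Goal}$ empty is a model.

The KB does not use $\bot$, so it is consistent. It has size $O(2^{v/(n+2)}|\varphi|)$. We may assume $\varepsilon\le1$. An algorithm as in the statement would then decide satisfiability in time $2^{(1-\varepsilon/(n+2))v}|\varphi|^{O(1)}$, contrary to SETH.

**Part 2, hardness.** Given a quantified Boolean formula $Q_np_n\cdots Q_1p_1.\varphi$ with $\varphi$ in CNF, take $k=n$ and the groups $\{p_i\}$. Put $D_{i,b}=\Diamond_i(V_{i,b}\sqcap G_{i-1})$ and $G_n=\mathsf{Goal}$. Add a GCI stating that $S_0$ and all the $\mathsf{Sat}_c$ together imply $G_0$. Also add
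$$\begin{aligned}
S_i\sqcap D_{i,0}\sqcap D_{i,1}&\sqsubseteq G_i&&\text{if }Q_i=\forall,\\
S_i\sqcap D_{i,b}&\sqsubseteq G_i\quad(b=0,1)&&\text{if }Q_i=\exists.
\end{aligned}$$

Let $G_i$ hold at those nodes of height $i$ in $\mathcal H$ whose remaining formula is true. This gives a model, because the $\rho_i$-class of a node of height $i$ contains exactly one instance of $V_{i,b}$, namely its child for $b$. Conversely, in any model, induction on $i$ shows that $f$ sends these nodes into $G_i$. So $\mathsf{Goal}(a)$ is entailed iff the formula is true.

**Part 2, membership.** The correctness of $\Phi^\dagger$ and $\mathcal D_{\mathcal K}$ does not require $n$ to be fixed, and every element of $\mathcal D_{\mathcal K}$ has a name of polynomial length. We can therefore enumerate all words to test consistency, and all assignments to evaluate $\Phi^\dagger$. It suffices to decide in polynomial space whether a given fact is derived.

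Consider the Horn program from the proof of Lemma 2, including the clauses (3). Arrange the words in their prefix forest and merge all seeds into one root. This tree has depth at most $n$ and polynomial branching. Store the atoms $A(d)$, $r(d,e)$, and $[d,\alpha]$ at the node of $d$. Since $e$ is a seed by (P1), each node stores polynomially many atoms. Since $d{\uparrow}i$ is a prefix of $d$ or a seed, the atoms of each clause lie on one branch.

A fact is not derived iff some truth assignment satisfies the program and falsifies that fact. An alternating machine tests this by starting at the root and repeating three steps:

1. Guess the values of the atoms at the current node.
2. Reject if the values on the current branch violate a clause or make the given fact true.
3. Move universally to a child, or accept at a leaf.

Its winning strategies are exactly the required assignments. Clauses have bounded length, so each check takes polynomial time. The claim follows because alternating polynomial time equals PSpace (Chandra, Kozen, and Stockmeyer 1981). ∎

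*Proof of Theorem 10.* Linear orders are covered by Theorem 5. In the other cases, we show that deciding $\mathcal K\models\mathsf{Goal}(a)$ is ExpTime-hard for KBs without RIs or $\bot$. A fixed FO query can be evaluated in polynomial time, so a combined approach would contradict $\mathrm P\neq\mathrm{ExpTime}$.

Fix an alternating polynomial-space machine for an ExpTime-complete language (Chandra, Kozen, and Stockmeyer 1981). We may assume that every configuration has two successors, numbered $b=0,1$, and that halting configurations repeat. Write configurations as strings of polynomial length between fixed end markers, with the state attached to the scanned symbol. The symbol at an inner position $k$ of successor $b$ is a function $f_b$ of the symbols at positions $k-1,k,k+1$.

Let $j$ range over the integers modulo 4. If $P$ has two incomparable elements, let $R_j$ be the relation of the first for even $j$, and that of the second for odd $j$. In the non-transitive case, let every $R_j$ be the single relation. In this proof, $\Diamond_j$ denotes the upper approximation with respect to $R_j$.

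The name $X_{k,\sigma}$ says that position $k$ holds $\sigma$. The ABox asserts $S_0$ and the initial configuration for $a$. The TBox imposes the end markers on $\top$ and contains
$$\begin{gathered}
S_j\sqsubseteq\Diamond_j(S_{j+1}\sqcap V_b),\\
S_{j+1}\sqcap V_b\sqcap\Diamond_j(S_j\sqcap X_{k-1,\sigma}\sqcap X_{k,\sigma'}\sqcap X_{k+1,\sigma''})\sqsubseteq X_{k,f_b(\sigma,\sigma',\sigma'')}.
\end{gathered}$$
With $D_{j,b}=\Diamond_j(S_{j+1}\sqcap V_b\sqcap\mathsf{Goal})$, it also contains
$$\begin{aligned}
X_{k,\sigma}&\sqsubseteq\mathsf{Goal}&&\text{if $\sigma$ carries an accepting state},\\
S_j\sqcap X_{k,\sigma}\sqcap D_{j,b}&\sqsubseteq\mathsf{Goal}&&\text{if $\sigma$ carries an existential state},\\
S_j\sqcap X_{k,\sigma}\sqcap D_{j,0}\sqcap D_{j,1}&\sqsubseteq\mathsf{Goal}&&\text{if $\sigma$ carries a universal state}.
\end{aligned}$$

In any model, choosing witnesses gives an image of the computation tree. By symmetry of $R_j$, each image carries the labels of its configuration. If the machine accepts, induction on the definition of acceptance yields $\mathsf{Goal}(a)$.

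Conversely, take the computation tree itself, with $a$ as its root. Label each node with its configuration, with $S_j$ for its depth $j$ modulo 4, and with $V_b$ if it is a $b$-successor. Let $\mathsf{Goal}$ hold at the nodes from which the machine accepts.

In the non-transitive case, use the reflexive and symmetric closure of the child relation. In the other case, let each node of depth $j$ modulo 4 form an $R_j$-class with its two children, and let the root form a singleton $R_1$-class. Interpret every other $\rho_i$ by the least equivalence relation containing those of $R_0,R_1$ whose indices lie below $i$. This respects $P$, because those two indices are incomparable.

In both cases, the $R_j$-neighbors in $S_{j+1}$ of a node in $S_j$ are exactly its children. The only possible $R_j$-neighbor in $S_j$ of a node in $S_{j+1}$ is its parent. The tree is therefore a model, and it satisfies $\mathsf{Goal}(a)$ only if the machine accepts. ∎
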